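\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Local Proof of Finite Termination of Best Responses\\
in Lattice Convex-Quadratic Simultaneous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sankaranarayanan proved that the best-response (BR) algorithm for a lattice
convex-quadratic game terminates from every starting point when the singular
values of both interaction matrices are below $1$. We give a short proof that
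compares each best response only with its neighbours along a lattice basis. It
uses no ellipsoids, covering radius, flatness theorem or eigenvalue estimates.
The same comparison proves the companion divergence theorem. We also recover
the approximate-equilibrium guarantee, with at most half the original error,
from an inequality about pure strategies. That guarantee therefore holds
without solving the finite game on the strategies the algorithm returns.
\end{abstract}

\section{Introduction}

A natural way to look for a Nash equilibrium is to let each player repeatedly
reply optimally to the other's last move. In a finite game this process must
revisit a strategy pair. When the strategies form a lattice, it can instead run
off to infinity. Sankaranarayanan \cite{S} studied this question for the
following games.

\begin{definition}
Let $\Lambda_1\subset\R^{n_1}$ and $\Lambda_2\subset\R^{n_2}$ be full-rank
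lattices, and let $Q_1,Q_2$ be symmetric and positive definite. In a
\emph{lattice convex-quadratic simultaneous game}, the two players solve
\begin{equation}\tag{LCQS}\label{eq:game}
\begin{aligned}
\min_{x\in\Lambda_1}\ f_1(x,y)&:=\tfrac12x^\top Q_1x+(C_1y+d_1)^\top x,\\
\min_{y\in\Lambda_2}\ f_2(x,y)&:=\tfrac12y^\top Q_2y+(C_2x+d_2)^\top y.
\end{aligned}
\end{equation}
\end{definition}

The main theorem of \cite{S} says that the best-response (BR) algorithm always
terminates if $Q_1^{-1}C_1$ and $Q_2^{-1}C_2$ have all their singular values
below $1$. Its proof rests on a proximity theorem, obtained by bounding the size
of ellipsoids that contain no lattice point. Our argument is local, and all of
it is visible in one dimension.

\begin{example}
On $\Z\times\Z$, take $f_1=\frac12x^2-axy$ and $f_2=\frac12y^2-axy$ with
$|a|<1$. A best response $x$ to $y$ costs no more than $x+1$ or $x-1$. These two
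inequalities say that $|x-ay|\le\frac12$, and likewise for the other player.
Hence play cannot leave the square $[-r,r]^2$ once $|a|r+\frac12\le r$.
\end{example}

In higher dimensions a best response is no longer obtained by rounding
coordinates. The comparison with neighbours nevertheless works unchanged, as a
bound on the \emph{gradient} of the objective.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the termination theorem \cite[Theorem~2]{S} for all real data,
full-rank lattices, starting points and tie-breaking rules
(Theorem~\ref{thm:term}). The whole proof is one expansion of a quadratic
(Lemma~\ref{lem:local}) and one induction. The divergence theorem
\cite[Theorem~3]{S} follows from the same estimate (Theorem~\ref{thm:div}).
\item We prove the approximate-equilibrium guarantee \cite[Corollary~10]{S}
without analysing mixed equilibria. Every pair of returned strategies already
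satisfies it, with at most half the error (Theorem~\ref{thm:approx}).
\end{enumerate}
No result of \cite{S} is assumed. We also note that Conjecture~1 of \cite{S}
fails (Section~\ref{sec:limits}), and that the extension to more players
sketched there needs a different hypothesis (Appendix~\ref{sec:multi}).

\subsection{Related Literature}
The ingredients come from two lines of work, and we claim neither as new.

\paragraph{The BR algorithm.}
Viewing the iteration as a contraction with bounded errors is the plan of
\cite{S}, and we keep it. Fabiani and Sagratella \cite{FS} used this plan
earlier for mixed-integer games. They measure a profile by a maximum over the
players, as we do. Their general convergence theorems take the error bound as a
hypothesis (their Assumption~2), to be verified separately for each class of
problems. Baier et al.\ \cite[Lemma~7]{B} treat linear maps followed by a
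rounding whose error is assumed bounded. The device of choosing a ball so large
that the orbit never leaves it appears there.

\paragraph{Local optimality in integer quadratic programs.}
The inequalities we use are among those that classically define the Voronoi cell
of a lattice. On $\Z^n$, Park and Boyd \cite[Section~4]{PB} state them as the
gradient test for a ``1-opt'' point. Ari and Hildebrand \cite[Section~2.2]{AH}
use the same two-sided comparison to bound gradients in a branching algorithm,
and Koirala, Krusniak and Laine \cite{KKL} study locally optimal solutions of
integer programming games. Our observation is that this test supplies all the
proximity that the termination and divergence theorems need.

\section{Definitions and Algorithm description}

Throughout, $\norm{\cdot}$ is the Euclidean norm or the induced operator norm.

\subsection{Lattices.}
A full-rank lattice is a set $\Lambda=G\Z^n$, where $G$ is an invertible real
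matrix. The columns $g_1,\dots,g_n$ of $G$ form a \emph{basis} of $\Lambda$. We
use two facts. If $v\in\Lambda$, then its \emph{neighbours} $v\pm g_j$ lie in
$\Lambda$. A bounded set contains finitely many points of $\Lambda$, because its
image under $G^{-1}$ is bounded.

\subsection{The game and equilibria.}
A mixed strategy is a finitely supported probability distribution on the
player's lattice. Draw $x$ and $y$ independently from a pair of mixed
strategies. The pair is a \emph{$(\Delta_1,\Delta_2)$-mixed-strategy Nash
equilibrium}, or $(\Delta_1,\Delta_2)$-MNE, if
\[
\mathbb E\,[f_1(x,y)-f_1(x',y)]\le\Delta_1,\qquad
\mathbb E\,[f_2(x,y)-f_2(x,y')]\le\Delta_2
\]
for all $x'\in\Lambda_1$ and $y'\in\Lambda_2$. An MNE is a $(0,0)$-MNE.

\subsection{The BR algorithm.}
Start from any $(x^0,y^0)\in\Lambda_1\times\Lambda_2$. For $t=1,2,\dots$, do the
following.
\begin{enumerate}
\item Choose any $x^t\in\arg\min_{x\in\Lambda_1}f_1(x,y^{t-1})$ and any
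$y^t\in\arg\min_{y\in\Lambda_2}f_2(x^{t-1},y)$.
\item If $(x^t,y^t)=(x^k,y^k)$ for some $k<t$, stop and return
$S_x=\{x^k,\dots,x^t\}$ and $S_y=\{y^k,\dots,y^t\}$.
\end{enumerate}
The minima exist because a positive definite quadratic has bounded sublevel
sets.

\subsection{Adequate objectives.}
The \emph{interaction matrices} are $R_i:=Q_i^{-1}C_i$. As in the proof of
\cite[Proposition~12]{S}, the singular values of $R_i$ are the square roots of
the eigenvalues of $R_i^\top R_i$. The largest is $\sigma_i:=\norm{R_i}$, and
the smallest is $\min_{\norm v=1}\norm{R_iv}$. The hypotheses of \cite{S}, that
all singular values are below $1$ or that all are above $1$, thus read as
follows.

\begin{definition}
The objectives of \eqref{eq:game} are \emph{positively adequate} if
$\sigma_1,\sigma_2<1$. They are \emph{negatively adequate} if there is $\tau>1$
such that $\norm{R_iv}\ge\tau\norm v$ for all $v$ and $i=1,2$.\footnote{Negative
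adequacy forces $n_1=n_2$. If only $\min(n_1,n_2)$ singular values were counted,
Theorem~\ref{thm:div} would be false. On $\Z\times\Z^2$ with $Q_i=I$, $d_i=0$
and $C_1=C_2^\top=(2\ \ 0)$, every start $(0,(0,k))$ moves to the origin and
stays there. The convention does not affect positive adequacy.}
\end{definition}

\section{Main Results.}

We state the termination and divergence theorems first, then prove the one lemma
they need, and then deduce both. Approximate equilibria come last.

\subsection{Conditions for finite termination and divergence.}

\begin{theorem}[{\cite[Theorem~2]{S}}]\label{thm:term}
With positively adequate objectives, every run of the BR algorithm on
\eqref{eq:game} stops after finitely many iterations.
\end{theorem}

\begin{theorem}[{\cite[Theorem~3]{S}}]\label{thm:div}
With negatively adequate objectives, there is a finite subset of
$\Lambda_1\times\Lambda_2$ such that every run started outside it continues
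forever and satisfies $\norm{(x^t,y^t)}\to\infty$.
\end{theorem}

\subsection{Proximity from neighbouring points.}

Fix a symmetric positive definite $Q$ and a lattice $\Lambda=G\Z^n$. For
$c\in\R^n$, write $q_c(v)=\frac12v^\top Qv+c^\top v$.

\begin{definition}[{\cite[Definition~5]{S}}]
The \emph{proximity bound} $\pi(Q\mid\Lambda)$ is the supremum of
$\norm{v+Q^{-1}c}$ over all $c\in\R^n$ and all minimizers $v$ of $q_c$ on
$\Lambda$. We put $\pi_i:=\pi(Q_i\mid\Lambda_i)$.
\end{definition}

\begin{lemma}\label{lem:local}
$\pi(Q\mid\Lambda)$ is finite.
\end{lemma}

\begin{proof}
A minimizer $v$ costs no more than its neighbours, so for each $j$ and both
signs,
\[
0\le q_c(v\pm g_j)-q_c(v)=\pm\, g_j^\top(Qv+c)+\tfrac12g_j^\top Qg_j.
\]
Thus $G^\top(Qv+c)$ lies in the box
$B=\{b:|b_j|\le\frac12g_j^\top Qg_j\text{ for all }j\}$. Equivalently,
$v+Q^{-1}c$ lies in the bounded set $(G^\top Q)^{-1}B$, which does not depend on
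$c$.
\end{proof}

\subsection{Finite termination of the BR algorithm.}

Apply Lemma~\ref{lem:local} to each player, with $c=C_1y^t+d_1$ and
$c=C_2x^t+d_2$ respectively. With the finite constant
$K:=\max_i(\pi_i+\norm{Q_i^{-1}d_i})$, every step of the algorithm satisfies
\begin{equation}\label{eq:step}
\norm{x^{t+1}+R_1y^t}\le K,\qquad \norm{y^{t+1}+R_2x^t}\le K.
\end{equation}
Write $m_t:=\max\{\norm{x^t},\norm{y^t}\}$.

\begin{proof}[Proof of Theorem~\ref{thm:term}]
Let $\sigma=\max\{\sigma_1,\sigma_2\}<1$ and $r=\max\{m_0,K/(1-\sigma)\}$. If
$m_t\le r$, then \eqref{eq:step} gives $m_{t+1}\le\sigma r+K\le r$. So all
iterates lie among the finitely many lattice pairs with $\norm x,\norm y\le r$,
and one of them repeats.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Now \eqref{eq:step} gives $m_{t+1}\ge\tau m_t-K$. With $r=K/(\tau-1)$, this
reads $m_{t+1}-r\ge\tau(m_t-r)$. If $m_0>r$, then $m_t$ increases strictly to
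infinity, and no pair repeats. Only finitely many starting pairs have
$m_0\le r$.
\end{proof}

\begin{remark}[Comparison with the original proof]\label{rem:compare}
In \cite[Theorem~4]{S}, proximity is bounded twice, through the covering radius
$\mu$ and through the flatness theorem. The first route is enough for
termination. Reduced to its essentials, it completes the square about
$u=-Q^{-1}c$, takes a lattice point $w$ within distance $\mu$ of $u$, and argues
that
\[
\lambda_{\min}(Q)\norm{v-u}^2\le(v-u)^\top Q(v-u)
\le(w-u)^\top Q(w-u)\le\lambda_{\max}(Q)\,\mu^2.
\]
Even this form needs the finiteness of $\mu$, the two eigenvalue estimates, and
the global optimality of $v$. Lemma~\ref{lem:local} needs none of the three. It
uses $2n$ linear inequalities and the invertibility of $G^\top Q$. In
particular, Theorems~\ref{thm:term} and~\ref{thm:div} still hold if each player
returns any lattice point that no neighbour improves.

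Two further steps of \cite{S} also disappear. Working with $m_t$ removes the
singular value decomposition of a block matrix. Putting the starting point
inside the invariant set removes the argument about repeated returns to a ball.
\end{remark}

\subsection{Retrieval of an approximate equilibrium.}

Assume that the objectives are positively adequate. Let
$\lambda_i=\norm{Q_i}$ be the largest eigenvalue of $Q_i$, and put
\[
D_1=\frac{2\pi_1+2\sigma_1\pi_2}{1-\sigma_1\sigma_2},\qquad
D_2=\frac{2\pi_2+2\sigma_2\pi_1}{1-\sigma_1\sigma_2}.
\]
These numbers solve $D_1=2\pi_1+\sigma_1D_2$ and $D_2=2\pi_2+\sigma_2D_1$. The
diameter estimate that opens the next proof is that of \cite[Theorem~9]{S}. The
rest replaces the argument with equilibrium probabilities in
\cite[Theorem~8]{S}.

\begin{theorem}\label{thm:approx}
Let the objectives be positively adequate, and let the BR algorithm return $S_x$
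and $S_y$. Every pair of pure or mixed strategies supported on $S_x$ and $S_y$
is a $(\delta_1,\delta_2)$-MNE of \eqref{eq:game}, where
$\delta_i=\frac12\lambda_i(D_i-\pi_i)^2$.
\end{theorem}

\begin{proof}
Let $L_1,L_2$ be the diameters of $S_x,S_y$, and let
$u(y)=-R_1y-Q_1^{-1}d_1$. Since $x^k=x^t$ at termination, each point of $S_x$ is
a best response to a point of $S_y$. It is therefore within $\pi_1$ of the set
$u(S_y)$, whose diameter is at most $\sigma_1L_2$. This gives
$L_1\le2\pi_1+\sigma_1L_2$, and symmetrically $L_2\le2\pi_2+\sigma_2L_1$.
Substituting the first inequality into the second gives $L_2\le D_2$.

Now take any $(x,y)\in S_x\times S_y$. Since $x$ is within $\pi_1$ of $u(S_y)$,
\[
\norm{x-u(y)}\le\pi_1+\sigma_1D_2=D_1-\pi_1.
\]
The point $u(y)$ minimizes $f_1(\cdot,y)$ on $\R^{n_1}$. Hence, for every
$x'\in\Lambda_1$,
\[
f_1(x,y)-f_1(x',y)\le f_1(x,y)-f_1(u(y),y)
=\tfrac12(x-u(y))^\top Q_1(x-u(y))\le\delta_1.
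\]
The second player is symmetric. Taking expectations finishes the proof.
\end{proof}

\begin{corollary}[{\cite[Corollary~10]{S}}]\label{cor:final}
With positively adequate objectives, the BR algorithm stops, and each MNE of the
finite game on $S_x\times S_y$ is a $(\Delta_1,\Delta_2)$-MNE of
\eqref{eq:game}, where $\Delta_i=\lambda_i(D_i+\pi_i)^2$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:term} and~\ref{thm:approx}, noting that
$\delta_i\le\Delta_i/2$.
\end{proof}

\section{Limitations and Future Work}\label{sec:limits}

The numerical bound on $\pi_i$ implicit in Lemma~\ref{lem:local} depends on the
basis. For a skewed basis it can be much larger than the covering-radius bound
in Remark~\ref{rem:compare}. This costs nothing above:
Theorems~\ref{thm:term} and~\ref{thm:div} need only finiteness, and
Corollary~\ref{cor:final} is stated in terms of $\pi_i$ itself, as in \cite{S}.
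We have not reproved the flatness bound of \cite{S}, which none of these
statements needs.

Conjecture~1 of \cite{S} proposes that Corollary~\ref{cor:final} holds with
$\Delta_1=\Delta_2=0$. The following example refutes it. For $N=1$ the game is,
up to scaling, an instance of \cite[Example~1]{FS}, used there to show that best
responses can cycle.

\begin{example}
Let $N\ge1$ be an integer and $a=2N/(2N+1)$. On $\Z\times\Z$, take
$f_1=\frac12x^2+axy$ and $f_2=\frac12y^2-axy$, so that $\sigma_1=\sigma_2=a<1$.
The unique integer nearest to $aN$ is $N$, so the algorithm follows the cycle
\[
(N,N)\to(-N,N)\to(-N,-N)\to(N,-N)\to(N,N).
\]
The game on $\{\pm N\}\times\{\pm N\}$ is matching pennies, and uniform play is
its MNE. Each player then pays $N^2/2$ in expectation, and would pay $0$ by
deviating to $0$.

Here $\pi_i=\frac12$ and $D_i=2N+1$, so $\delta_i=\frac12(2N+\frac12)^2$. At the
pure pair $(N,N)$, the first player gains $2aN^2$ by moving to $-N$. As
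$2aN^2/\delta_1\to1$ when $N\to\infty$, the factor $\frac12$ in
Theorem~\ref{thm:approx} cannot be lowered.
\end{example}

We have not determined the best factor when only the equilibria of the
restricted game are considered. The example and Theorem~\ref{thm:approx} place
it between $\frac18$ and $\frac12$.

\appendix
\section{Extension to multiple players}\label{sec:multi}

Let each of finitely many players minimize
$\frac12x_i^\top Q_ix_i+(\sum_{j\ne i}C_{ij}x_j+d_i)^\top x_i$ over a full-rank
lattice, with $Q_i$ symmetric and positive definite. Let $R$ be the block matrix
with zero diagonal blocks and off-diagonal blocks $Q_i^{-1}C_{ij}$.
Lemma~\ref{lem:local} and the standard stability argument for linear recurrences
give the following.

\begin{proposition}
If $R$ has spectral radius below $1$, then every run of the simultaneous BR
algorithm stops.
\end{proposition}

\begin{proof}
Let $z^t$ be the strategy profile at time $t$. By Lemma~\ref{lem:local}, the
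vectors $e^t=z^{t+1}+Rz^t$ are uniformly bounded. We have
$z^t=(-R)^tz^0+\sum_{s=0}^{t-1}(-R)^{t-1-s}e^s$, and the hypothesis implies
$\sum_{s\ge0}\norm{R^s}<\infty$. So the profiles are bounded, and one repeats.
\end{proof}

The sketch in \cite[Appendix~B]{S} assumes only that each block row of $R$ has
norm below $1$. With three players this is not enough. Let player $i$ minimize
$\frac12x_i^2-\frac23x_i\sum_{j\ne i}x_j$ over $\Z$. Each row of $R$ has norm
$2\sqrt2/3<1$. For an integer $s\ge2$, however, the profile $(s,s,s)$ moves to
$(s',s',s')$, where $s'$ is the integer nearest to $4s/3$. Since
$s'\ge(4s-1)/3>s$, the iterates diverge.

\end{document}
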